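# Open-loop observer gains without peaking for triangular systems with vanishing couplings

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider nonlinear triangular systems whose couplings may change sign, vanish on intervals and depend on unmeasured states. Suppose that bounds are prescribed for the growth of the system, for the modulus of continuity of the couplings, and for how often and how strongly they are simultaneously nonzero. We show that a saturated copy of the system, with a linear output injection whose gain is a fixed function of time, is then a global observer with neither delay nor switching. The gain depends only on the dimension and on these bounds. For constant bounds and bounded initial errors it can be taken periodic, with an overshoot bound independent of the convergence rate. Neither the modulus of continuity nor the excitation bound can be omitted.

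**Index Terms**—observer design, nonlinear triangular systems, time-varying gains, peaking.

## I. INTRODUCTION

State estimation for triangular systems has been studied by high-gain methods [1], [7], [8], by Kalman-like constructions [4], and by Lyapunov and switching techniques [5], [6], [13]. This paper concerns systems of the form

$$
\begin{aligned}
\dot x_i&=f_i(t,x_1,\dots,x_i,u)+a_i(t,x_1,\dots,x_i,u)\,x_{i+1},\quad i=1,\dots,n-1,\\
\dot x_n&=f_n(t,x_1,\dots,x_n,u),\qquad y=x_1,
\end{aligned}\tag{1.1}
$$

with $n\ge2$, input $u\in\mathbb R^p$ and output $y$. We call the $a_i$ *couplings*.

Theodosis, Boskos and Tsinias [13] treat couplings $a_i(t,x_1,u)$ that are assumed simultaneously nonzero only at certain unknown instants. Their observer is a copy of the system with a linear output injection. Its gain uses values of the couplings that lie slightly ahead in time, so the estimate is delayed. Unbounded sets of initial states are handled by switching among infinitely many such observers.

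We ask how much the gain has to know about the couplings. One would expect it to need at least their signs and the times at which they are nonzero. Our main contribution is to show that it needs neither. Once suitable a priori bounds are fixed, the gain can be chosen before the system, its input and its output are given.

The mechanism is easily seen for $\dot x_1=ax_2$, $\dot x_2=0$, with estimation error $e$. Drive $e_1$ to zero and wait for a short time $h$, so that $e_1\approx hae_2$. Adding $\gamma e_1/h$ to $e_2$ then multiplies $e_2$ by $1+\gamma a$. A repetition with $-\gamma$ gives the total factor $1-\gamma^2a^2$, which does not depend on the sign of $a$.

The difficulty begins with $n=3$. To reach $e_3$, one must magnify a signal that is small only if $e_2$ has already been removed. This fails when $a_1$ is just leaving zero, and the gain cannot know when that happens. We show that a fixed gain can imitate a cut-off function of the unknown couplings. This yields arbitrarily short bursts that almost annihilate each error component connected to the output, while almost never increasing any component by more than a negligible amount, in the precise sense of (3.2) below.

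Section II states the main result (Proposition 2.1), its consequences and a converse, and compares them with earlier work. Section III constructs the bursts (Proposition 3.1). Section IV uses them to prove the results of Section II.

## II. NOTATIONS, DEFINITIONS AND MAIN RESULT

### A. Notations

We write $|\cdot|$ for the maximum norm and its induced matrix norm. The $n\times n$ matrix $E_{rk}$ has a one in position $(r,k)$ and zeros elsewhere, and $H:=(1,0,\dots,0)$. For $\alpha\in\mathbb R^{n-1}$ put

$$
S(\alpha):=\sum_{i=1}^{n-1}\alpha_iE_{i,i+1},\qquad \mu_k(\alpha):=\min\{1,|\alpha_1|,\dots,|\alpha_{k-1}|\}.
$$

Thus $1=\mu_1\ge\dots\ge\mu_n$, and each $\mu_k$ is 1-Lipschitz.

A *gauge* is a continuous nondecreasing function $\psi:\mathbb R_{\ge0}\to[1,\infty)$. A *modulus* is a nondecreasing function $\omega:[0,1]\to\mathbb R_{\ge0}$ with $\omega(h)\to0$ as $h\to0$.

### B. Definitions and Main Result

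The maps $f_i,a_i$ are assumed continuous, and locally Lipschitz in $x$ uniformly for $(t,u)$ in compact sets. Inputs are measurable and locally bounded.

Given a continuous $\rho:\mathbb R_{\ge0}\to[1,\infty)$, let $\bar z_j$ be the point of $[-\rho(t),\rho(t)]$ nearest to $z_j$. We study the observer

$$
\dot z_i=f_i(t,\bar z_1,\dots,\bar z_i,u)+a_i(t,\bar z_1,\dots,\bar z_i,u)\,z_{i+1}+k_i(t)(y-z_1),\quad i=1,\dots,n,\tag{2.1}
$$

where the second term is absent for $i=n$. The right-hand side grows at most linearly in $z$, so solutions do not escape in finite time.

**Definition 2.1.** An *open-loop gain* is a locally integrable function $K=(k_1,\dots,k_n)':\mathbb R_{\ge0}\to\mathbb R^n$ of time alone. Let $x$ be a solution of (1.1) on $[t_0,\infty)$. The observer (2.1) *converges along $x$* if the error $e:=x-z$ tends to zero for every $z(t_0)\in\mathbb R^n$.

Along such a solution, set $\alpha_i(t):=a_i(t,x_1(t),\dots,x_i(t),u(t))$. For a gauge $\psi$ and a modulus $\omega$, consider the following conditions at a time $t$.

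**H1.** We have $|x(t)|\le\rho(t)\le\psi(t)$. On the cube $\{|\xi|\le\rho(t)\}$, the maps $f_i(t,\cdot,u(t))$ and $a_i(t,\cdot,u(t))$ are $\psi(t)$-Lipschitz, and $|a_i(t,\cdot,u(t))|\le\psi(t)$. Moreover,

$$
|\alpha(t+h)-\alpha(t)|\le\psi(t)\,\omega(h),\qquad h\in[0,1].
$$

**H2.** There is $s\in[t,t+\psi(t)]$ such that $|\alpha_i(s)|\ge1/\psi(t)$ for all $i=1,\dots,n-1$.

The gauge may grow arbitrarily fast. Solutions may therefore be unbounded, and the instants in H2 may become ever rarer and weaker.

**Proposition 2.1.** Let $n\ge2$, a gauge $\psi$ and a modulus $\omega$ be given.

(i) There is an open-loop gain $K\in C^\infty$, depending only on $(n,\psi,\omega)$, with the following property. Take any system (1.1), input, solution and $\rho$ for which H1 and H2 hold for all sufficiently large $t$. Then every solution of (2.1) satisfies

$$
|e(t)|\le1/\psi(t)\quad\text{for all sufficiently large }t.\tag{2.2}
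$$

(ii) Let $\psi$ be constant, $P:=\lceil\psi\rceil$ and $\Gamma:=(3\exp(3\psi^2))^P$. For all $R,\lambda>0$ there are a smooth 1-periodic gain $K$ and constants $c,\nu_0>0$, depending only on $(n,\psi,\omega,R,\lambda)$, with the following property. Suppose that $t_0=0$, that H1 and H2 hold for all $t\ge0$, and that $|e(0)|\le R$. If $y$ in (2.1) is replaced by $y+\nu$, with $\nu$ measurable and $\|\nu\|_\infty\le\nu_0$, then

$$
|e(t)|\le\Gamma\exp(-\lambda\lfloor t/P\rfloor)\,|e(0)|+c\|\nu\|_\infty,\qquad t\ge0.\tag{2.3}
$$

Conditions H1 and H2 persist when $\psi$ is enlarged, so (2.2) provides any prescribed rate of convergence. In (2.3), $\Gamma$ depends on neither $\lambda$ nor $R$. This is the sense in which there is no peaking.

In the following situations the required bounds exist automatically.

**Corollary 2.1.** (i) Fix a system (1.1). Let $\mathcal D$ be a countable union of compact sets of triples $(t_0,x_0,u)$, where $u\in C^0(\mathbb R_{\ge0};\mathbb R^p)$ with the topology of locally uniform convergence. Assume that each corresponding solution exists on $[t_0,\infty)$ and has $\prod_i\alpha_i(t)\neq0$ for arbitrarily large $t$. Then there are $\rho$ and a smooth open-loop gain for which (2.1) converges along all these solutions.

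(ii) For each $n$ there is one smooth open-loop gain that serves all time-invariant systems (1.1) with $f_i,a_i$ locally Lipschitz in $(x,u)$, in the following sense. For a suitable $\rho$ depending only on the system, (2.1) converges along every bounded solution such that:

- the input is bounded and uniformly Hölder continuous;
- for some $\delta,T>0$, every interval of length $T$ in $[t_0,\infty)$ contains an instant at which $\min_i|\alpha_i|\ge\delta$.

For the converse, consider the system

$$
\dot x_i=x_i+u_ix_{i+1}\quad(i<n),\qquad\dot x_n=x_n,\qquad y=x_1,\tag{2.4}
$$

with $t_0=0$ and continuous inputs satisfying $|u|\le1$.

**Proposition 2.2.** For every open-loop gain $K$ there is a gauge $\psi$ with the following property. If, for some input and some $\rho$, the observer converges along the zero solution of (2.4), then for each $i$ and all large $t$,

$$
\max_{[t,t+\psi(t)]}|u_i|\ge\frac1{\psi(t)}\qquad\text{and}\qquad\int_t^{t+\psi(t)}|u_i(s)|\,ds\ge\frac1{\psi(t)}.\tag{2.5}
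$$

In particular, let $\mathcal U$ be a set of inputs with $u_1=\dots=u_{n-1}$ and a common modulus of continuity. One observer (2.1) converges along all solutions of (2.4) with $u\in\mathcal U$ if and only if there is one gauge for which every $u\in\mathcal U$ satisfies H2 for all large $t$.

For any gauge, (2.5) is violated by a smooth positive input that decays fast enough. It is also violated by a smooth input made of sufficiently narrow spikes of height one at the integers. Hence H2 cannot be weakened to $\alpha_i(s)\ne0$, and the modulus cannot be dropped from H1.

**Example 2.1.** Let $g$ be locally Lipschitz with at most linear growth, and consider

$$
\dot x_1=ux_2,\qquad\dot x_2=1+x_3\sin x_2,\qquad\dot x_3=g(x),\qquad y=x_1.
$$

Take the inputs $u(t)=A\max\{0,\sin(\Omega t+\varphi)\}$ with $A\ne0$, $\Omega>0$ and $\varphi\in\mathbb R$. They form a countable union of compact sets, and all solutions exist for all future times.

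The first coupling vanishes during half of each period, and the second, $\sin x_2$, is not measured. The latter cannot vanish on an interval, since $x_2$ would be constant there while $\dot x_2=1$. By Corollary 2.1(i), one observer (2.1) converges for all initial data and all $A,\Omega,\varphi$.

### C. Comparison with Previous Works

The closest results are [5] and [13]. There the couplings are $C^1$ functions of measured quantities, and the gain is computed from them. Reference [5] treats forward complete systems without inputs whose couplings are almost everywhere nonzero. Corollary 2.1(i) covers this whole class and replaces its switching sequence of noncausal observers by one observer with an open-loop gain.

Reference [13] allows inputs and couplings that vanish on intervals. It needs no prior lower bound on the couplings and no prior modulus. Proposition 2.2 shows that an open-loop gain cannot do without these two bounds. Two features of our proof come from [5], [13]: overshoot is controlled independently of decay, and the admissible initial errors are enlarged in stages.

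The constant gain of Gauthier and Kupka [8] does not use the current values of the couplings, which may depend on the state. It requires them to have known signs and to stay away from zero. A constant gain cannot avoid sign information: for (2.4) with constant input, stability of the error equation forces $k_nu_1\cdots u_{n-1}>0$.

Other observers for systems that lose observability use additional dynamics or stored data. Examples are the matrix differential equation of [4], the higher-dimensional filter and inverse map of [3], and the fixed-point iteration of [14]. In [2], peaking is removed for unit couplings by additional states and nested saturations. To our knowledge, no published observer for vanishing, sign-changing couplings has a gain that is independent of them. We do not cover the discontinuous couplings of [14] or the odd powers of $x_{i+1}$ in [6].

Three ideas are borrowed from control design. Linear periodic controllers can handle large plant uncertainty [9], [11]. Opposite perturbations produce a second-order effect that is independent of an unknown sign, as in extremum seeking [12]. Commutators generate polynomials in an unknown parameter, as in ensemble control [10].

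## III. PRELIMINARY RESULTS

Fix $\Lambda\ge1$ and a modulus $\omega$, and put $\mathcal Q:=[-\Lambda,\Lambda]^{n-1}$. A *burst* of length $T\le1$ is a smooth gain with compact support in $(0,T)$. We consider

$$
\dot e=\big(S(\alpha(t))+L(t)-K(t)H\big)e,\qquad t\in[0,T].\tag{3.1}
$$

An *admissible solution* is a solution of (3.1) with $|e(0)|\le1$, for any $\alpha$ and $L$ such that:

- $\alpha(t)\in\mathcal Q$ and $|\alpha(t)-\alpha(s)|\le\omega(|t-s|)$;
- $L$ is measurable and lower triangular, with $|L(t)|\le\Lambda$.

These conditions on $\alpha,L$ are preserved under time shifts and restriction. By linearity, estimates for admissible solutions scale to arbitrary initial values.

**Proposition 3.1.** For every $\varepsilon\in(0,1]$ there is a burst of length $T\le\varepsilon$ for which every admissible solution satisfies

$$
|e_j(t)|\le|e_j(0)|+\varepsilon,\qquad\mu_j(\alpha(0))\,|e_j(T)|\le\varepsilon,\qquad t\in[0,T],\quad j=1,\dots,n.\tag{3.2}
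$$

The construction alternates between two kinds of burst. The first adds a multiple of one error component to another.

**Definition 3.1.** Let $1\le k\le r\le n$ and $q\in C^0(\mathcal Q)$. A *$(k,r,q)$-pulse of accuracy $\varepsilon$* is a burst of length $T\le\varepsilon$ such that every admissible solution satisfies the following, with $w:=q(\alpha(0))e_k(0)$ and for all $t\in[0,T]$:

$$
|e_j(t)|\le|e_j(0)|+\varepsilon,\qquad j<k;\tag{3.3a}
$$

$$
|e_j(t)-e_j(0)|\le\varepsilon,\qquad j\ge k,\ j\ne r;\tag{3.3b}
$$

$$
|e_r(t)-e_r(0)|\le|w|+\varepsilon,\qquad|e_r(T)-e_r(0)-w|\le\varepsilon.\tag{3.3c}
$$

We denote by $\mathcal R_{k,r}$ the set of $q$ for which such pulses exist with every accuracy.

The set $\mathcal R_{k,r}$ is closed under uniform convergence. Indeed, changing $q$ by at most $\varepsilon$ changes $w$ by at most $\varepsilon$.

**Definition 3.2.** A *$k$-reset of accuracy $\varepsilon$* is a burst of length $T\le\varepsilon$ such that every admissible solution satisfies (3.2) for $j\le k$, and $|e_j(t)-e_j(0)|\le\varepsilon$ on $[0,T]$ for $j>k$.

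Proposition 3.1 asserts that $n$-resets of every accuracy exist. A sufficiently short zero gain is a $0$-reset. The next lemma, proved in the Appendix, says that pulses with the same $k$ compose like matrices.

**Lemma 3.1.** Let $q_i\in\mathcal R_{k,r_i}$ for $i=1,\dots,J$. Given a solution, define

$$
v^0:=e(0),\qquad v^i:=\big(I+q_i(\alpha(0))E_{r_ik}\big)v^{i-1}.
$$

For every $\varepsilon>0$ there are a burst of length $T\le\varepsilon$ and times $0=t_0<\dots<t_J=T$ such that every admissible solution satisfies (3.3a) and, for $j\ge k$ and $1\le i\le J$,

$$
|e_j(t_i)-v^i_j|\le\varepsilon,\qquad|e_j(t)-v_j^{i-1}|\le|v_j^i-v_j^{i-1}|+\varepsilon\quad\text{on }[t_{i-1},t_i].\tag{3.4}
$$

*Proof of Proposition 3.1:* Let $\mathcal C_k$ be the space of continuous functions on $\mathcal Q$ that depend only on $\alpha_1,\dots,\alpha_{k-1}$ and vanish wherever $\mu_k=0$. Thus $\mathcal C_1$ consists of the constants. Put $d_1:=1$, and $d_k:=\mu_{k-1}\alpha_{k-1}$ for $k\ge2$, so that

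$$
\mu_k^2\le|d_k|\le\Lambda.
$$

It suffices to prove the following claim.

**Claim 1.** For $k=1,\dots,n$:

- $(A_k)$ $\mathcal C_k\subset\mathcal R_{k,r}$ for all $r>k$;
- $(B_k)$ $\gamma d_k\in\mathcal R_{k,k}$ whenever $|\gamma|<1$;
- $(C_k)$ $k$-resets of every accuracy exist.

We argue by induction on $k$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over admissible solutions.

**Establishment of $(A_1)$ and $(B_1)$:** Let $\chi\ge0$ be smooth, with compact support in $(0,1)$ and integral one. For $c\in\mathbb R$, take $k_r(t)=-(c/T)\chi(t/T)$ and let the other components of $K$ vanish. Since $|S(\alpha)+L|\le2\Lambda$, Gronwall's inequality gives

$$
e(t)=\exp\Big(cE_{r1}\int_0^{t/T}\chi(s)\,ds\Big)e(0)+O(T)\qquad\text{as }T\to0.
$$

Choose $c=\gamma$ if $r>1$, and $c=\log(1+\gamma)$ if $r=1$ and $|\gamma|<1$. The result is a $(1,r,\gamma)$-pulse of accuracy $O(T)$.

**Establishment of $(C_k)$ from $(B_k)$ and $(C_{k-1})$:** Given $\varepsilon\in(0,1]$, set $\gamma:=\varepsilon/(4\Lambda)$ and choose $m$ so that

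$$
\max_{0\le s\le1}s(1-\gamma^2s^4)^m\le\varepsilon/2.
$$

Apply a $(k-1)$-reset of accuracy $\eta$. Follow it by the burst of Lemma 3.1, with accuracy $\eta$, for $m$ repetitions of the pair $\gamma d_k,-\gamma d_k\in\mathcal R_{k,k}$.

Each pair multiplies $v_k$ by $1-\gamma^2d_k^2\in[0,1-\gamma^2\mu_k^4]$. Each single factor changes $v_k$ by at most the fraction $\varepsilon/4$ of its size. Hence, as $\eta\to0$,

$$
|e_k(t)|\le(1+\varepsilon/4)^2|e_k(0)|+o(1),\qquad\mu_k(\alpha(0))|e_k(T)|\le\varepsilon/2+o(1).
$$

For $j<k$, (3.3a) preserves both estimates of the $(k-1)$-reset up to $o(1)$. The components with $j>k$ change by $o(1)$. Since $(1+\varepsilon/4)^2<1+\varepsilon$, a small $\eta$ gives a $k$-reset of accuracy $\varepsilon$.

**Establishment of $(B_{k+1})$ from $(A_k)$ and $(C_k)$:** Let $k<n$. We prove the stronger statement

$$
q\alpha_k\in\mathcal R_{k+1,r}\qquad\text{for all }q\in\mathcal C_k,\ r\ge k+1.\tag{3.5}
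$$

Taking $q=\gamma\mu_k$ and $r=k+1$ then gives $(B_{k+1})$.

Multiplication by cut-off functions of $\mu_k$ approximates any $q\in\mathcal C_k$ uniformly. Since $\mathcal R_{k+1,r}$ is closed, we may assume that $q=0$ on $\{\mu_k\le2\delta\}$ for some $\delta>0$. For small $h>0$, apply in succession:

1. a $k$-reset of accuracy $h^2$, ending at $t_1$;
2. the zero gain until $t_2:=t_1+h$;
3. a $(k,r,q/h)$-pulse of accuracy $h$, which exists by $(A_k)$.

On $[t_1,t_2]$ we have $e(t)=e(t_1)+O(h)$. In particular $|e(t_2)|\le2$ for small $h$. The last pulse therefore changes $e_r$ by $w'+O(h)$, where

$$
w':=q(\alpha(t_2))\,e_k(t_2)/h.
$$

Suppose that $q(\alpha(t_2))\ne0$. Once $\omega(2h)\le\delta$, we have $\mu_j(\alpha(0))\ge\delta$ for all $j\le k$. The reset gives $|e_j(t_1)|\le h^2/\delta$ for these $j$, and so $e_j=O(h)$ on $[t_1,t_2]$. Because $L$ is lower triangular,

$$
e_k(t_2)=e_k(t_1)+\int_{t_1}^{t_2}\Big(\alpha_ke_{k+1}+\sum_{j\le k}L_{kj}e_j\Big)dt=h\,\alpha_k(0)e_{k+1}(0)+o(h).
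$$

Thus $w'=q(\alpha(t_2))\alpha_k(0)e_{k+1}(0)+o(1)$. This also holds when $q(\alpha(t_2))=0$, since then $w'=0$. By uniform continuity of $q$, in both cases

$$
w'=q(\alpha(0))\,\alpha_k(0)\,e_{k+1}(0)+o(1).
$$

During all three parts, $|e_j|\le|e_j(0)|+O(h)$ for $j\le k$, and $e_j=e_j(0)+O(h)$ for $j>k$, $j\ne r$. Also $|e_r-e_r(0)|\le|w'|+O(h)$. We have obtained a $(k+1,r,q\alpha_k)$-pulse of accuracy $o(1)$, which proves (3.5).

**Establishment of $(A_{k+1})$ from (3.5):** Fix $r>k+1$, and put $E:=E_{r,k+1}$ and $D:=E_{k+1,k+1}$. Then $E^2=DE=0$, $ED=E$ and $D^2=D$. Call $I+qE$ with $q\in\mathcal R_{k+1,r}$, and $I+dD$ with $d\in\mathcal R_{k+1,k+1}$, *available factors*.

We first record a criterion. Let $g\in C^0(\mathcal Q)$. Suppose that for each $N$ there are at most four available factors, each equal to $I+o(1)$, whose product is

$$
M_N=I+gE/N+o(1/N),\tag{3.6}
$$

uniformly on $\mathcal Q$ as $N\to\infty$. Then $g\in\mathcal R_{k+1,r}$.

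Indeed, $|M_N|\le1+O(1/N)$, so telescoping gives $M_N^i=I+(i/N)gE+o(1)$ uniformly for $0\le i\le N$. Repeat the list of factors $N$ times. Every partial product equals $I+sgE+o(1)$ for some $s\in[0,1]$, consecutive partial products differ by $o(1)$, and the full product is $I+gE+o(1)$. For large $N$, Lemma 3.1 therefore gives a $(k+1,r,g)$-pulse of any required accuracy.

Now let

$$
\mathcal V:=\{q:\ \lambda q\in\mathcal R_{k+1,r}\text{ for all }\lambda\in\mathbb R\}.
$$

This set is closed, and it contains $\alpha_k\mathcal C_k$ by (3.5). It is a linear space, by the criterion and the identity

$$
(I+q_1E/N)(I+q_2E/N)=I+(q_1+q_2)E/N.
$$

Next let $q\in\mathcal V$ and $d\in\alpha_k\mathcal C_k$. By (3.5), all four factors in

$$
(I-\tau dD)(I+\sigma qE)(I+\tau dD)(I-\sigma qE)=I+\sigma\tau\,qd\,E-\tau^2d^2D
$$

are available. With $\sigma=\lambda N^{-1/3}$ and $\tau=N^{-2/3}$, this is (3.6) for $g=\lambda qd$. Hence $qd\in\mathcal V$.

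It follows that $\mathcal V$ contains the closed algebra generated by $\alpha_k\mathcal C_k$. The space $\mathcal C_{k+1}$ consists of the continuous functions vanishing at infinity on the locally compact space $X=([-\Lambda,\Lambda]\setminus\{0\})^k$.

The generator $\alpha_k\mu_k$ has no zero in $X$, and it separates points that differ only in their last coordinate. Any other two points are separated by $\alpha_kq$, with $q\in\mathcal C_k$ vanishing at exactly one of them. The Stone–Weierstrass theorem gives $\mathcal C_{k+1}\subset\mathcal V$. This proves $(A_{k+1})$ and completes the induction. ∎

**Remark 3.1.** Statement $(A_k)$ does not extend to $r=k$, so an open-loop gain cannot imitate every gain that knows the couplings. Take $n=2$, $L=0$, $e(0)=(0,1)'$ and a constant $\alpha_1=a\in\mathbb C$. With $g:=\exp\int_0^tk_1$,

$$
\frac d{dt}\big(g\operatorname{Im}(e_1e_2^*)\big)=g\,|e_2|^2\operatorname{Im}a.
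$$

Hence $a\mapsto e_2(T)$, a real entire function of exponential type, has only real zeros. By Hadamard's factorization it is log-concave on each real interval where it is positive. It therefore cannot approximate $1+a^2$ uniformly near zero, and $\alpha_1^2\notin\mathcal R_{2,2}$.

## IV. PROOF OF PROPOSITION 2.1 AND RELATED RESULTS

*Proof of Proposition 2.1:* Suppose that H1 holds at $t$ and that there is no noise. Then $|x_j-\bar z_j|\le|e_j|$. Omitting the arguments $t,u$, we can write the error equation in two ways:

$$
\begin{aligned}
\dot e_i+k_ie_1&=f_i(x)-f_i(\bar z)+a_i(\bar z)e_{i+1}+\big(a_i(x)-a_i(\bar z)\big)x_{i+1}\\
&=\alpha_ie_{i+1}+\big[f_i(x)-f_i(\bar z)+\big(a_i(x)-a_i(\bar z)\big)z_{i+1}\big].
\end{aligned}
$$

The first form gives

$$
|\dot e|\le(3\psi^2+|K|)\,|e|.\tag{4.1}
$$

In the second, the bracket is bounded by $\psi(1+\psi+|e|)\max_{j\le i}|e_j|$. Write it as $L_{ij}e_j$, where $j\le i$ is the first index attaining this maximum, with $L_{ij}=0$ if the maximum is zero. Then $e$ solves (3.1) with a measurable lower triangular $L$ such that

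$$
|L|\le\psi(1+\psi+|e|).\tag{4.2}
$$

We first construct the gain on an interval of length one. Put $G(\ell):=3\exp(3\ell^2)$.

**Claim 2.** For all $\ell\ge1$ and $R,\eta>0$ there is a burst of length one with the following property. If H1 holds on $[0,1]$, with $\psi\le\ell$ there, and $|e(0)|\le R$, then

$$
|e(t)|\le G(\ell)|e(0)|,\qquad t\in[0,1].\tag{4.3}
$$

If also $\mu_n(\alpha(s))\ge1/\ell$ for some $s\in[0,1]$, then $|e(1)|\le\eta|e(0)|$.

**Establishment of Claim 2:** Write $G=G(\ell)$. Choose an integer $N$ with $\ell\omega(1/N)\le1/(2\ell)$, and set

$$
\Lambda:=\ell(2+\ell+GR),\qquad\varepsilon:=\min\{1/N,\ \eta/(2\ell G^2)\}.
$$

At each time $i/N$, $0\le i<N$, start the burst given by Proposition 3.1 for $\Lambda$, the modulus $\ell\omega$ and $\varepsilon$. Elsewhere let $K=0$.

As long as $|e|\le GR+1$, (4.2) gives $|L|\le\Lambda$. Each burst then increases $|e|$ by at most the factor $1+\varepsilon$. This also applies to an initial part of a burst, as one sees by extending $L$ by zero. Between bursts we use (4.1) with $K=0$. Together these estimates give

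$$
|e(t)|\le(1+1/N)^N\exp(3\ell^2)|e(0)|\le G|e(0)|.
$$

The level $GR+1$ is therefore never reached, and (4.3) holds. The same factor $G$ bounds the growth from the end of any burst to time $1$.

If $s$ exists, let $[i/N,(i+1)/N]$ contain it. Then $\mu_n(\alpha(i/N))\ge1/(2\ell)$. By (3.2), the burst starting at $i/N$ multiplies $|e|$ by at most $2\ell\varepsilon$. Hence $|e(1)|\le2\ell\varepsilon G^2|e(0)|\le\eta|e(0)|$, which proves the claim.

**Establishment of (2.2):** For $m=0,1,\dots$ put

$$
\ell_m:=\psi(m+1),\qquad G_m:=G(\ell_m),\qquad m^+:=m+1+\lceil\ell_m\rceil.
$$

Having defined $K$ on $[0,m]$, set

$$
R_m:=(m+1)\exp\int_0^m(3\psi^2+|K|)\,dt,\qquad\eta_m:=\big(\ell_{m^+}R_m\,G_{m+1}\cdots G_{m^+}\big)^{-1}.
$$

Define $K$ on $[m,m+1]$ by shifting the burst of Claim 2 for $(\ell_m,R_m,\eta_m)$. This recursion is well defined because the later factors $G_j$ do not depend on the later bursts. The gain is smooth and depends only on $(n,\psi,\omega)$.

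Suppose that H1 and H2 hold for $t\ge t_1$. By (4.1), $|e(m)|\le R_m$ for all $m\ge\max\{t_1,|e(t_1)|\}$. So Claim 2 applies on $[m,m+1]$ for all large $m$.

Call $m$ *active* if $\mu_n(\alpha(s))\ge1/\ell_m$ for some $s\in[m,m+1]$. For large active $m$ we have $|e(m+1)|\le\eta_mR_m$, and (4.3) yields

$$
|e(t)|\le1/\ell_{m^+}\le1/\psi(t),\qquad t\in[m+1,m^++1].\tag{4.4}
$$

For every large $m$, H2 at $t=m+1$ provides an active integer in $[m+1,m^+]$. The intervals in (4.4) therefore cover a half-line, and (2.2) follows.

**Establishment of (2.3):** Put $\theta:=\min\{\exp(-\lambda),1/2\}$. Let $K$ be the periodic extension of the burst of Claim 2 for $(\psi,\Gamma R,\theta/\Gamma)$. By H2, each interval $[mP,(m+1)P]$ contains an instant with $\mu_n(\alpha)\ge1/\psi$. Thus, without noise, $|e(mP)|\le R$ implies

$$
|e(t)|\le\Gamma|e(mP)|\ \text{ on }[mP,(m+1)P],\qquad|e((m+1)P)|\le\theta|e(mP)|.\tag{4.5}
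$$

On $\{|z-x(t)|\le\Gamma R+1\}$, the right-hand side of (2.1) is Lipschitz in $z$, with a constant determined by $\psi$, $R$ and $K$. Compare the noisy observer with the noise-free one having the same value at $mP$. Gronwall's inequality gives $c_1>0$, independent of $m$ and of the system, such that they differ by at most $c_1\|\nu\|_\infty$ on this interval, provided $c_1\|\nu\|_\infty<1$.

Set $\nu_0:=\min\{1,R\}/(2c_1)$. Induction with (4.5) gives

$$
|e(mP)|\le R,\qquad|e(mP)|\le\theta^m|e(0)|+2c_1\|\nu\|_\infty.
$$

Hence (2.3) holds with $c=(2\Gamma+1)c_1$. ∎

*Proof of Corollary 2.1:* (i) Write $\mathcal D$ as an increasing union of compact sets $\mathcal D_m$, with $t_0\le m$ on $\mathcal D_m$. By continuous dependence on the data, the restrictions of $x,u,\alpha$ to $[m,m+2]$ form compact sets as the data range over $\mathcal D_m$. They are therefore uniformly bounded, and the functions $\alpha$ have a common modulus $\omega_m$.

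Consider the subsets of $\mathcal D_m$ defined by

$$
\max_{[m+1,m+j]}\mu_n(\alpha)>1/j,\qquad j=1,2,\dots.
$$

They are open, increase with $j$ and cover $\mathcal D_m$. So one of them, say for $j=j_m$, equals $\mathcal D_m$.

Choose $\rho$ to exceed the bound for $x$ on each $[m,m+1]$, and put

$$
\omega:=\sum_m\frac{2^{-m}\omega_m}{1+\omega_m(1)}.
$$

Choose a gauge that exceeds on $[m,m+1]$ the quantities $\rho$, $j_m$ and $2^m(1+\omega_m(1))$, as well as the bounds and Lipschitz constants required in H1. Then $\psi\to\infty$, and H1 and H2 hold on $[m,m+1]$ for all data in $\mathcal D_m$. Proposition 2.1(i) applies.

(ii) Take the gain for $\psi(t)=\exp t$ and $\omega(h)=1/(1-\log h)$, with $\omega(0)=0$. For a given system, let $b(r)\ge r$ be a continuous, strictly increasing bound for $|a_i|$ and for the Lipschitz constants on $\{|x|,|u|\le r\}$. Put $\rho(t)=b^{-1}(\exp t)$ for large $t$.

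Along a solution as in the statement, $\dot x$ is bounded, so $\alpha$ is uniformly Hölder continuous. Since $h^\beta=O(\omega(h))$ for every $\beta>0$, H1 and H2 hold for all large $t$. ∎

*Proof of Proposition 2.2:* Let $\Phi$ be the transition matrix of

$$
\dot e=(I+S(u)-KH)e.\tag{4.6}
$$

Along $x\equiv0$, the error solves (4.6) while $|e|\le1$. The closed sets $\{e(0):|e(t)|\le1\text{ for all }t\ge j\}$, $j\in\mathbb N$, cover $\mathbb R^n$. By Baire's theorem one of them has interior, and so does its image under the flow at time $j$. Thus the solutions of (4.6) starting in some open set at time $j$ tend to zero. By linearity, $\Phi(s,0)\to0$ as $s\to\infty$.

Put $\kappa(t):=\int_0^t(2+|K|)$ and $s:=t+\kappa(t)+1$. For large $t$,

$$
|\Phi(s,t)|\le|\Phi(s,0)|\,|\Phi(0,t)|\le\exp\kappa(t).
$$

Let $\Phi^0$ be the transition matrix obtained by replacing $u_i$ by zero. Its solution starting at $(0,\dots,0,1)'$ has $e_1=\dots=e_i=0$ and $\dot e_n=e_n$. Hence $|\Phi^0(s,t)|\ge\exp(\kappa(t)+1)$. Variation of constants now gives

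$$
1\le|\Phi(s,t)-\Phi^0(s,t)|\le\exp(\kappa(s))\int_t^s|u_i|.
$$

Both inequalities in (2.5) follow with the gauge $\psi(t):=s\exp\kappa(s)$, which depends only on $K$.

For the last assertion, necessity follows from (2.5). For sufficiency, note that solutions of (2.4) satisfy $|x(t)|\le|x(0)|\exp(2t)$. Take $\rho(t)=\exp(3t)$, enlarge the common gauge so that $\psi\ge\rho$, and apply Proposition 2.1(i). ∎

## V. CONCLUSIONS

Under prescribed bounds on growth, continuity and excitation, a triangular system with vanishing couplings has a global Luenberger-type observer whose gain is fixed in advance. The couplings enter the observer only through its copy of the system.

The result is an existence theorem. The bursts use several nested time scales, and we give no estimate of their size. The overshoot bound is measured from the start of a burst, and robustness to noise is proved only for small noise in the periodic case. It remains open how large an open-loop gain must be compared with one that knows the couplings.

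## APPENDIX

*Proof of Lemma 3.1:* Concatenate $(k,r_i,q_i)$-pulses of accuracy $\eta\le1/J$, and let $t_i$ be the end of the $i$th pulse. On $[t_{i-1},t_i]$ the estimates (3.3) hold with initial time $t_{i-1}$, with error $\eta|e(t_{i-1})|$, and with

$$
w_i=q_i(\alpha(t_{i-1}))\,e_k(t_{i-1}).
$$

Let $B$ bound all $|q_i|$. Each pulse increases $|e|$ by at most the factor $2+B$, so $|e|\le C:=(2+B)^J$ throughout. Summing (3.3a) gives $|e_j(t)|\le|e_j(0)|+JC\eta$ for $j<k$.

Let $\sigma(\eta)$ be the supremum of $|q_i(\beta)-q_i(\beta')|$ over all $i$ and all $\beta,\beta'\in\mathcal Q$ with $|\beta-\beta'|\le\omega(J\eta)$. Then $\sigma(\eta)\to0$ as $\eta\to0$. Put $\Delta_i:=\max_{j\ge k}|e_j(t_i)-v_j^i|$, so that $\Delta_0=0$. We have

$$
\big|w_i-q_i(\alpha(0))v_k^{i-1}\big|\le B\Delta_{i-1}+C\sigma(\eta).
$$

By (3.3b) and (3.3c), both inequalities in (3.4) hold with $\varepsilon$ replaced by

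$$
(1+B)\Delta_{i-1}+C\big(\sigma(\eta)+\eta\big).
$$

In particular this number bounds $\Delta_i$. By induction on $i$, all these bounds tend to zero with $\eta$, uniformly over admissible solutions. Since $T\le J\eta$, a sufficiently small $\eta$ proves the lemma. ∎
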